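\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,dsfont}
\usepackage{thmtools,thm-restate}
\usepackage{mdframed}
\usepackage[numbers]{natbib}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newmdenv[linewidth=1pt]{takehome}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\WQK}{\mathbf{W}_{\mathrm{QK}}}
\newcommand{\Bbf}{\mathbf{B}}
\newcommand{\Xbf}{\mathbf{X}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

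\title{Attention Localization Follows from One Scalar Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether self-attention selects a few tokens or many depends on its query-key matrix.
For tokens drawn from a Gaussian random walk, Bao, Hataya, and Karakida described this dependence by two traces and concluded that a concentrated eigenspectrum localizes attention.
Their proof sums mixed fourth moments over pairs of tokens.
We give a proof without this computation.
In an eigenbasis, the problem splits into copies of one scalar walk, and the coefficients of a centered token in that walk are consecutive integers divided by the sequence length.
This gives the exact law of the linearized attention score, and Chebyshev's inequality then gives localization.
The argument also corrects three points in the original statements: a term of the variance, the limit at the edges of the attended window, and the uniformity clause.
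Finally, it shows that localization holds for the actual signal propagation probability as well as for its Gaussian approximation.
\end{abstract}

\section{Introduction}
\label{section:introduction}

A transformer~\citep{Vaswani2017} mixes its tokens with weights computed from the tokens themselves, and both extremes of this mixing can be harmful.
Repeated averaging makes the token embeddings alike, which is known as rank collapse~\citep{Dong2021,Noci2022}.
Sharply peaked weights accompany unstable training, which is known as entropy collapse~\citep{Zhai2023}.
To relate the two, Bao, Hataya, and Karakida~\citep{Bao2024}, henceforth BHK, studied the probability that a token lies in the non-saturated range of a piecewise linear softmax.
Their main result says that, under a Gaussian approximation, this probability tends to the indicator of a window of positions when the query-key eigenspectrum concentrates.
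It consists of their Lemma~1, on the mean and variance of the attention score, and their Lemma~2, on the resulting limits.%
\footnote{All numbering and formulae attributed to BHK refer to the arXiv version of February 2024.}

We ask two questions about this result:
(Q1) \emph{Why} do two traces determine the attended window?
(Q2) \emph{Is} the Gaussian approximation needed?

The only earlier proof that we know is that of BHK.
It passes from four Gaussian moment formulae to four recursive formulae for the walk, derives a mixed fourth moment, and sums it in six groups of terms.
Related studies treat the spectral gap of attention matrices~\citep{NaitSaada2025}, the two collapses at initialization~\citep{Giorlandino2025}, and the critical scaling for long contexts~\citep{Chen2026}, but they work with other models.
Our tools are classical.
Diagonalizing a Gaussian quadratic form is a textbook step~\citep{Mathai1992}, and products of correlated normal variables were studied by \citet{Craig1936}, among others.
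The position-independent variance that appears below is a discrete counterpart of the rotation invariance of the mean-centered Brownian bridge, which underlies the circular test of \citet{Watson1961}.

Our contribution is to observe that these ideas remove the moment expansion altogether.
We obtain the law of the score at every sequence length and deduce all cases of localization from one inequality (Section~\ref{section:analysis}).
Three points of BHK's lemmas are false as printed; for each, we give a counterexample and a correct replacement.
Every other assertion of the two lemmas is proved under the original hypotheses.
We then dispense with the Gaussian approximation (Section~\ref{section:exact}), an extension on which the main proof does not depend.
No lemma of BHK is used.

\section{Setup}
\label{section:setup}

\paragraph{Notation.}
Let $[T] \defeq \{1,\dots,T\}$, where $T \ge 2$.
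The symbols $\mathbf{e}^i$ and $\mathbf{1}$ stand for the $i$-th standard basis vector and the all-ones vector.
The standard normal density and distribution function are $\varphi$ and $\Psi$.

\paragraph{Tokens and parameters.}
The input $\Xbf = [\xbf_1 \; \dots \; \xbf_T] \in \Rbb^{d \times T}$ and the query-key matrix $\WQK \in \Rbb^{d \times d}$ satisfy the hypotheses of BHK throughout.

\begin{assumption}[Random walk]
\label{assumption:walk}
With $\xbf_0 \defeq \mathbf{0}$, the increments $\xbf_t - \xbf_{t-1}$ are independent $\Ncal(\mathbf{0},\Sig)$ vectors.
The matrix $\WQK$ is symmetric and fixed (if it is random and independent of $\Xbf$, we condition on it).
\end{assumption}

Put $\Wbf \defeq \WQK\Sig$.
Its eigenvalues $w_1,\dots,w_d$ are those of the symmetric matrix $\Sig^{1/2}\WQK\Sig^{1/2}$, so they are real.
For a temperature $\lambda > 0$, set
\[
  \xi \defeq \frac{\tr(\Wbf)}{\sqrt{\tr(\Wbf^2)}}, \qquad
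  \eta \defeq \frac{\sqrt{\tr(\Wbf^2)}}{\lambda}.
\]
Whenever these parameters appear, $\tr(\Wbf^2) > 0$ is understood.
We have $|\xi| \le \sqrt{d}$, with equality exactly when all eigenvalues coincide.

\paragraph{Linearized softmax.}
The logits for the last query are $\bm{\omega} \defeq \Xbf^\top\WQK\xbf_T/\lambda$.
At the origin, the $i$-th softmax coordinate has value $1/T$ and gradient $\bm{\gamma}^i = \mathbf{e}^i/T - \mathbf{1}/T^2$.
Its linearization is therefore the \emph{score}
\begin{equation}
  \label{equation:score}
  Y_i \defeq \frac1T + \langle \bm{\gamma}^i, \bm{\omega} \rangle
  = \frac1T + \frac{(\xbf_i - \bar{\xbf})^\top \WQK \xbf_T}{\lambda T},
  \qquad \bar{\xbf} \defeq \frac1T \sum_{t \in [T]} \xbf_t.
\end{equation}
We denote its mean and variance by $\mu^i$ and $v^i$.

\section{Signal propagation probability}
\label{section:probability}

BHK approximate softmax by clipping $Y_i$ to $[0,1]$.
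Outside this interval, the clipped weight has zero gradient, which motivates their definition.

\begin{definition}[Signal propagation probability~\citep{Bao2024}]
For $i \in [T]$, let $\rho_i \defeq \Pbb\{Y_i \in [0,1]\}$.
\end{definition}

\paragraph{Gaussian profile.}
BHK's limit statements concern a proxy for $\rho_i$, in which the score is replaced by a normal variable and $i/T$ by a continuous position $\theta \in [0,1]$:
\begin{equation}
  \label{equation:profile}
  \rho(\theta) \defeq \Pbb\Big\{ \big(\theta - \tfrac12\big)\xi\eta + \eta\sqrt{V(\theta)}\,Z \in [0,1] \Big\},
  \qquad Z \sim \Ncal(0,1).
\end{equation}
We allow $V$ to be either of
\[
  V_\circ(\theta) \defeq 2\theta^2 + \tfrac{7}{12},
  \qquad
  V_\star(\theta) \defeq 2\theta^2 - 2\theta + \tfrac{7}{12} = 2\big(\theta - \tfrac12\big)^2 + \tfrac1{12}.
\]
With $V_\circ$, \eqref{equation:profile} is exactly the difference of error functions studied by BHK.
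With $V_\star$, it has the correct limiting variance, as we show next.
On $[0,1]$, both choices satisfy
\begin{equation}
  \label{equation:V}
  \tfrac1{12} \le V \le 3, \qquad \max V \le 7 \min V, \qquad |V'| \le 4, \qquad V'(1) \ne 0.
\end{equation}

\section{Why does attention localize?}
\label{section:analysis}

We begin with the law of the score, which contains the corrected form of BHK's Lemma~1.

\begin{restatable}{theorem}{scorelaw}
\label{theorem:law}
Under Assumption~\ref{assumption:walk}, let $c_i \defeq (2i-T-1)/(2T)$ and $\sigma \defeq \sqrt{(1-T^{-2})/12}$.
For each $i \in [T]$,
\begin{equation}
  \label{equation:law}
  Y_i \overset{\mathrm{law}}{=} \frac1T + \frac1\lambda \sum_{k \in [d]} w_k \big(c_i G_k^2 + \sigma G_k H_k\big),
\end{equation}
where all $G_k$ and $H_k$ are independent standard normal variables.
Moreover,
\begin{equation}
  \label{equation:moments}
  \mu^i = \frac1T + c_i \frac{\tr(\Wbf)}{\lambda},
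  \qquad
  v^i = (2c_i^2 + \sigma^2) \frac{\tr(\Wbf^2)}{\lambda^2}.
\end{equation}
In particular, for fixed $\Wbf$ and $\lambda$, uniformly in $i$,
\[
  \mu^i = \Big(\frac iT - \frac12\Big)\frac{\tr(\Wbf)}{\lambda} + O(T^{-1}),
  \qquad
  v^i = V_\star\Big(\frac iT\Big)\frac{\tr(\Wbf^2)}{\lambda^2} + O(T^{-1}).
\]
\end{restatable}

Appendix~\ref{section:proofs} contains the proof, which rests on one observation.
When $T(\xbf_i - \bar{\xbf})$ is expanded in the increments of the walk, the coefficients are
\[
  0,\; 1,\; \dots,\; i-1,\quad i-T,\; \dots,\; -1.
\]
These are $T$ consecutive integers.
Changing $i$ shifts their mean $Tc_i$ and leaves their variance $T^2\sigma^2$ unchanged.

\paragraph{Limits of the profile.}
The score thus follows a line of slope $\xi\eta$ in the relative position, with noise of order $\eta$.
When the noise is small, a token is attended if this line passes through $[0,1]$ at its position.
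The next theorem makes this precise and corresponds, item by item, to BHK's Lemma~2.
Given $r \in \Rbb$, call $\theta$ an \emph{edge} if $\theta = \frac12$ or $(\theta - \frac12)r = 1$.

\begin{restatable}{theorem}{profilelimits}
\label{theorem:profile}
For both $V = V_\circ$ and $V = V_\star$, the following hold.
\begin{enumerate}
  \item \textup{(Late and middle sites)}
  If $(\xi,\eta) \to (\infty,0)$ and $\xi\eta \to r$, then at every non-edge $\theta \in [0,1]$,
  \[
    \rho(\theta) \to
    \begin{cases}
      \ind{\theta \ge \frac12} & \text{if } 0 \le r \le 2, \\
      \ind{\frac12 \le \theta \le \frac12 + \frac1r} & \text{if } r > 2.
    \end{cases}
  \]
  \item \textup{(Early and middle sites)}
  If $(\xi,\eta) \to (-\infty,0)$ and $\xi\eta \to r$, then at every non-edge $\theta \in [0,1]$,
  \[
    \rho(\theta) \to
    \begin{cases}
      \ind{\theta \le \frac12} & \text{if } {-2} \le r \le 0, \\
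      \ind{\frac12 + \frac1r \le \theta \le \frac12} & \text{if } r < -2.
    \end{cases}
  \]
  \item \textup{(Uniformity)}
  With $u \defeq 1/(\eta\sqrt{V(\theta)})$ and an absolute implied constant,
  \begin{equation}
    \label{equation:slope}
    \rho'(\theta) = -\frac{V'(\theta)}{2V(\theta)}\, u\varphi(u) + O(|\xi|).
  \end{equation}
  As $\xi \to 0$, we have $\sup_\theta |\rho'(\theta)| \to 0$ if and only if $\min\{\eta,1/\eta\} \to 0$.
  As $\xi \to 0$ with $\eta$ fixed, $\rho$ converges uniformly to a positive function whose maximum is at most $\sqrt7$ times its minimum.
  \item \textup{(Vanishing signal)}
  For all $\xi$ and $\theta$, we have $\rho(\theta) \le 2/\eta$.
  Hence $\rho \to 0$ uniformly as $\eta \to \infty$.
\end{enumerate}
\end{restatable}

\paragraph{Differences from the printed statements.}
The two theorems depart from BHK's claims in three places, and each departure is forced.
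\begin{itemize}
  \item \textit{Variance.}
  BHK state the variance with $V_\circ$ in place of $V_\star$.
  For $d = \lambda = 1$, $\WQK = \Sig = 1$, and $i = T$, this would give $v^T \to 31/12$, whereas the limit is $7/12$.
  Appendix~\ref{section:derivations} locates the lost term.
  \item \textit{Edges.}
  BHK assign the limit $1$ to the edges.
  In fact $\rho(\frac12) \to \frac12$, and the limit at the other edge can be any number in $(0,1)$, depending on how $\xi\eta$ approaches $r$ (Appendix~\ref{section:derivations}).
  \item \textit{Uniformity.}
  BHK state that $\rho'(\theta) \to 0$ as $\xi \to 0$ for fixed $\eta$.
  By \eqref{equation:slope}, this fails wherever $V'(\theta) \ne 0$.
  For their own profile with $\eta = 1$, the limit of $\rho'(\frac12)$ is $-(12/13)^{3/2}\varphi(\sqrt{12/13}) \approx -0.22$.
\end{itemize}

\paragraph{Summary.}
None of these corrections moves the attended window, and we can answer (Q1).

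\begin{takehome}[frametitle={A1: Why do two traces determine the window?}]
\begin{itemize}
  \item Apart from the constant $1/T$, the score is a sum of i.i.d.\ variables with weights $w_k/\lambda$.
  Its mean therefore sees only $\tr(\Wbf)$, and its variance only $\tr(\Wbf^2)$.
  \item When the fluctuations are negligible, the window consists of the positions whose mean score lies in $[0,1]$.
\end{itemize}
\end{takehome}

\section{Is the Gaussian approximation needed?}
\label{section:exact}

By \eqref{equation:law}, a long sequence alone does not make the score normal.
However, our proof of localization uses only two moments, so it applies to $Y_i$ itself.
The other regimes can be handled by conditioning on $(G_k)_k$ in \eqref{equation:law}.

\begin{restatable}{proposition}{exactlimits}
\label{proposition:exact}
Under Assumption~\ref{assumption:walk}, the probabilities $\rho_i$ satisfy the following.
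\begin{enumerate}
  \item \textup{(Localization)}
  In the regime of item 1 or 2 of Theorem~\ref{theorem:profile}, let $T \to \infty$ and $i/T \to \theta$, where $\theta$ is not an edge.
  If $r = 0$, assume also that $T|\xi\eta| \to \infty$.
  Then $\rho_i$ has the same limit as $\rho(\theta)$.
  \item \textup{(No localization)}
  There is an absolute constant $\kappa > 0$ such that $\rho_i \ge \kappa\min\{1,1/\eta\}$ for all $i$ whenever $|\xi| \le 1$.
  \item \textup{(Vanishing signal)}
  For all $i$ and $\xi$, we have $\rho_i \le 3/\sqrt{\eta}$.
\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{section:proofs}.
The condition for $r = 0$ makes the offset $1/T$ in \eqref{equation:score}, which the profile omits, negligible compared with the slope.

\begin{takehome}[frametitle={A2: What holds without the approximation?}]
\begin{itemize}
  \item The actual probabilities localize on the same window.
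  For $r \ne 0$, no relation between the growth rates of $d$ and $T$ is required.
  \item They stay away from zero when $|\xi| \le 1$ and $\eta$ is bounded, and they all vanish as $\eta \to \infty$.
\end{itemize}
\end{takehome}

\section{Conclusion and limitation}
\label{section:conclusion}

The localization theorem of BHK follows from a diagonalization, the mean and variance of consecutive integers, and Chebyshev's inequality.
This route gives exact moments at finite length and does not rely on normality of the score.

We have kept the original model, with Gaussian random-walk tokens, a symmetric query-key matrix independent of them, and the clipped linearization of softmax.
Our results do not cover the full softmax or trained networks.
They also do not address BHK's discussion of the two collapses or their experiments.

\appendix

\section{Omitted derivations}
\label{section:derivations}

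This appendix supports the comparison in Section~\ref{section:analysis}; the proofs do not use it.

\paragraph{The lost variance term.}
In the sum labeled (B2) in BHK's proof of their Lemma~1, the leading coefficient of $\tr(\Wbf^2)$ is
\[
  2\sum_{j=i+1}^{T} (ij + Ti) = 3T^2 i - 2Ti^2 - i^3 + O(T^2).
\]
The printed expression has $T^2 i$ in place of $3T^2 i$.
Since (B2) enters with the factor $-T^{-3}$, the missing contribution is $-2i/T = V_\star(i/T) - V_\circ(i/T)$.

\paragraph{The edges.}
By \eqref{equation:profile}, $\rho(\frac12) = \Psi\big(1/(\eta\sqrt{V(1/2)})\big) - \frac12$, which tends to $\frac12$ as $\eta \to 0$.
If $(\theta - \frac12)r = 1$, fix any $h \in \Rbb$ and take $\xi = r/\eta + rh$.
The normal variable in \eqref{equation:profile} becomes $1 + \eta(h + \sqrt{V(\theta)}Z)$.
As $\eta \to 0$, we get $\xi\eta \to r$ and $\rho(\theta) \to \Psi(-h/\sqrt{V(\theta)})$.

\section{Proofs}
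\label{section:proofs}

\scorelaw*

\begin{proof}[Proof of Theorem~\ref{theorem:law}]
Write $\Sig^{1/2}\WQK\Sig^{1/2} = \Bbf\diag(w_1,\dots,w_d)\Bbf^\top$ with $\Bbf$ orthogonal.
We may realize the tokens as $\xbf_t = \Sig^{1/2}\Bbf\mathbf{s}_t$, where the coordinates of $\mathbf{s}_t$ are independent copies of a scalar walk $s_t = z_1 + \dots + z_t$ with standard normal steps.
Then \eqref{equation:score} reads $Y_i = 1/T + \lambda^{-1}\sum_k w_k Q_k$, where the $Q_k$ are independent copies of
\[
  Q \defeq UG, \qquad
  U \defeq \frac{s_i - \bar s}{\sqrt T} = \frac1{\sqrt T}\sum_{t \in [T]} a_t z_t, \qquad
  G \defeq \frac{s_T}{\sqrt T} = \frac1{\sqrt T}\sum_{t \in [T]} z_t.
\]
Here $\bar s$ is the average of $s_1,\dots,s_T$.
The step $z_t$ occurs in $T-t+1$ of these, so
\[
  Ta_t = T\ind{t \le i} - (T-t+1) = t - 1 - T\ind{t > i}.
\]
As $t$ ranges over $[T]$, this runs through the consecutive integers $i-T,\dots,i-1$, whose mean is $(2i-T-1)/2 = Tc_i$ and whose variance is $(T^2-1)/12 = T^2\sigma^2$.
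Hence
\[
  U - c_i G = \frac1{\sqrt T}\sum_{t \in [T]} (a_t - c_i) z_t
\]
is uncorrelated with $G$ and has variance $\sigma^2$.
By joint normality, it equals $\sigma H$ for a standard normal $H$ independent of $G$.
Thus $Q = c_i G^2 + \sigma GH$, which proves \eqref{equation:law}.

Now $\E Q = c_i$ and $\E Q^2 = 3c_i^2 + \sigma^2$, so independence of the $Q_k$ gives \eqref{equation:moments}.
The asymptotic forms follow from $c_i = i/T - \frac12 - \frac1{2T}$ and $\sigma^2 = \frac1{12} + O(T^{-2})$.
\end{proof}

\profilelimits*

\begin{proof}[Proof of Theorem~\ref{theorem:profile}]
\emph{Items 1 and 2.}
Let $Y$ be any random variable with
\begin{equation}
  \label{equation:two_moments}
  m \defeq \E Y = \big(\theta - \tfrac12 + o(1)\big)\xi\eta,
  \qquad \operatorname{Var} Y \le 3\eta^2,
\end{equation}
where $o(1)$ refers to the limit being taken.
The normal variable in \eqref{equation:profile} is an example.
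Since $\theta$ is not an edge, both $|m|/\eta$ and $|1-m|/\eta$ tend to infinity.
Chebyshev's inequality gives
\[
  \big|\Pbb\{Y \in [0,1]\} - \ind{m \in [0,1]}\big|
  \le \frac{3\eta^2}{\min\{|m|,|1-m|\}^2} \to 0.
\]
Eventually, $m \in [0,1]$ holds if and only if $(\theta - \frac12)\xi > 0$ and $(\theta - \frac12)r < 1$.
Away from the edges, these conditions describe the four stated windows.

\emph{Item 3.}
We have $\rho = \Psi(b) - \Psi(a)$ with $a \defeq -(\theta - \frac12)\xi/\sqrt V$ and $b \defeq a + u$.
As functions of $\theta$, both $z = a$ and $z = b$ satisfy $z' = -\xi/\sqrt V - zV'/(2V)$.
Therefore
\[
  \rho' = \frac{\xi}{\sqrt V}\big(\varphi(a) - \varphi(b)\big)
  + \frac{V'}{2V}\big(a\varphi(a) - b\varphi(b)\big).
\]
By \eqref{equation:V}, $a = O(|\xi|)$, and $1/\sqrt V$ and $V'/V$ are bounded.
Since $\varphi$ is bounded and $z\varphi(z)$ is Lipschitz, \eqref{equation:slope} follows.
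The stated equivalence holds because $V'(1) \ne 0$, $u$ is within constant factors of $1/\eta$, and $u\varphi(u) \to 0$ exactly when $\min\{u,1/u\} \to 0$.
For fixed $\eta$, the profile converges uniformly to $\Psi(u) - \frac12$.
This function of $u \ge 0$ is increasing, concave, and zero at the origin, so the ratio of its extreme values over $\theta$ is at most $\max_\theta u / \min_\theta u \le \sqrt7$.

\emph{Item 4.}
The normal variable in \eqref{equation:profile} has density at most $1/(\eta\sqrt{2\pi V}) \le 2/\eta$, and $[0,1]$ has length one.
\end{proof}

\exactlimits*

\begin{proof}[Proof of Proposition~\ref{proposition:exact}]
Note that $|c_i| \le \frac12$ and $\frac1{16} \le \sigma^2 \le \frac1{12}$.

\emph{Item 1.}
By \eqref{equation:moments}, $\mu^i = \big(c_i + 1/(T\xi\eta)\big)\xi\eta$ and $v^i \le \frac7{12}\eta^2$.
We have $c_i \to \theta - \frac12$, and $T|\xi\eta| \to \infty$ whether or not $r = 0$.
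Hence $Y_i$ satisfies \eqref{equation:two_moments}, and the argument given there applies.

\emph{Item 3.}
In \eqref{equation:law}, put $p_k \defeq w_k/\sqrt{\tr(\Wbf^2)}$, $M \defeq \sum_k p_k G_k^2$, and $R \defeq \sum_k p_k^2 G_k^2$.
Conditionally on $(G_k)_k$,
\[
  (Y_i - 1/T)/\eta \sim \Ncal(c_i M, \sigma^2 R).
\]
Since $\sum_k p_k^2 = 1$, convexity of $x^{-1/4}$ gives
\[
  \E R^{-1/4} \le \E|G_1|^{-1/2}
  \le 1 + \frac1{\sqrt{2\pi}}\int_{-1}^{1}\big(|x|^{-1/2} - 1\big)\,dx < 2.
\]
Bounding the conditional density by its maximum and using $\min\{1,x\} \le \sqrt x$, we obtain
\[
  \rho_i \le \E\min\big\{1, (2\pi\sigma^2\eta^2 R)^{-1/2}\big\}
  \le 2(2\pi\sigma^2\eta^2)^{-1/4} \le 3/\sqrt\eta.
\]

\emph{Item 2.}
With the same notation, $\E R = 1$ and $\E M^2 = \xi^2 + 2 \le 3$.
By Markov's inequality, each of the events $\{M^2 > 12\}$, $\{R > 4\}$, and $\{R^{-1/4} > 8\}$ has probability at most $\frac14$.
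With probability at least $\frac14$, none of them occurs, and then $(c_i M, \sigma^2 R)$ lies in a fixed compact subset of $\Rbb \times (0,\infty)$.
In that case, the conditional density of $(Y_i - 1/T)/\eta$ on $[0,\frac12]$ is at least an absolute constant $\kappa_0 > 0$.
Since $T \ge 2$, we have $Y_i \in [0,1]$ whenever $0 \le (Y_i - 1/T)/\eta \le \frac12\min\{1,1/\eta\}$.
The claim follows with $\kappa = \kappa_0/8$.
\end{proof}

\end{document}
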